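\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\ed{\mathrm{d}}
\def\Tc{\mathcal{T}}\def\Bc{\mathcal{B}}\def\Dc{\mathcal{D}}\def\Ec{\mathcal{E}}
\def\Ic{\mathcal{I}}\def\Jc{\mathcal{J}}\def\Lc{\mathcal{L}}\def\Hc{\mathcal{H}}
\def\Rc{\mathcal{R}}\def\Mc{\mathcal{M}}
\def\brho{\boldsymbol{\rho}}\def\bF{\boldsymbol{F}}\def\bphi{\boldsymbol{\phi}}
\def\dt{\partial_\tau}

\begin{document}

\title[Second-order finite volumes for optimal transport]{Second-order convergence of finite volumes for dynamical optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-point flux discretization of the Benamou--Brenier problem on nested meshes introduced by Natale and Todeschi, who proved that the action converges at first order for smooth, strictly positive solutions. We prove second order for the action and first order for the velocity, and we allow the density to vanish. These rates hold for the original scheme on uniform refinements of any acute triangulation, and on all uniformly acute triangulations after a shift of the cell centers. In three dimensions, the same shift gives convergence on well-centered meshes with no isotropy assumption. For the harmonic reconstruction we also give error estimates for the density. Finally, we show that second order is optimal, and that it fails without nesting.
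\end{abstract}

\maketitle

\section{Introduction}

Finite volumes are a natural tool for the dynamical formulation of optimal transport, since they conserve mass and apply to unstructured meshes. Their error analysis is delicate, however. The problem is not strictly convex, so a discrete density may oscillate at the scale of the mesh in order to exploit the consistency error of the scheme. In this work we show that a scheme based on two nested meshes has enough degrees of freedom to cancel the leading part of this error, and that this doubles the known order of convergence.

\subsection{Dynamical formulation}

Let $\Omega\subset\mathbb R^d$ be a compact convex polytope and let $\rho^{in},\rho^f$ be probability densities on $\Omega$. Set $B(p,Q)=|Q|^2/(2p)$ for $p>0$, $B(0,0)=0$, and $B=+\infty$ otherwise. By the formula of Benamou and Brenier \cite{BB}, $\frac12W_2^2(\rho^{in},\rho^f)$ is the minimum of $\int_0^1\!\int_\Omega B(\rho,F)$ over the solutions of $\partial_t\rho+\nabla\cdot F=0$ which join $\rho^{in}$ to $\rho^f$ with no flux through $\partial\Omega$. We consider minimizers $F=\rho\nabla\phi$ given by a solution of
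\begin{equation}\label{eq:geo}
\partial_t\rho+\nabla\cdot(\rho\nabla\phi)=0,\qquad \partial_t\phi+\tfrac12|\nabla\phi|^2=0\qquad\text{in }[0,1]\times\Omega,
\end{equation}
with $\rho\nabla\phi\cdot n_{\partial\Omega}=0$, $\rho(0)=\rho^{in}$ and $\rho(1)=\rho^f$. For such a solution (see, e.g., \cite{San}),
\begin{equation}\label{eq:dual}
\tfrac12W_2^2(\rho^{in},\rho^f)=\int_\Omega\phi(1)\rho^f-\int_\Omega\phi(0)\rho^{in}.
\end{equation}

\subsection{Discretization}

Staggered finite differences for this problem were introduced in \cite{PPO}, and a scheme on graphs in \cite{ERSS}. Gladbach, Kopfer and Maas \cite{GKM} showed that Two-Point Flux Approximation (TPFA) finite volumes, in continuous time, converge to $W_2$ under an isotropy condition on the cells, and that this condition is essentially necessary. Convergence of fully discrete schemes was obtained in \cite{CCWW} for smooth positive solutions, and by Lavenant \cite{Lav}, without a rate, for arbitrary measures.

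Natale and Todeschi \cite{NT} observed that the TPFA density can oscillate. Following an idea used for $L^1$ transport \cite{FDCP}, they discretized the potential on a subdivision of the mesh carrying the density; see also \cite{FTNB}. For the linear reconstruction of the density on the faces, they proved \cite[Section 3]{NT}
\begin{equation}\label{eq:NT}
|W_{N,\Tc}^2-W_2^2|+\|\nabla_\Sigma\tilde\bphi-\nabla_\Sigma\overline\Pi_\Tc\phi\|_{\tilde\brho}^2\le C(h+\tau+\eta_h).
\end{equation}
Here $W_{N,\Tc}$ is the discrete distance, $(\tilde\brho,\tilde\bphi)$ is the discrete solution, $h$ and $\tau$ are the step sizes, and $\eta_h$ measures the lack of isotropy. Their hypotheses are $\phi\in C^{1,1}$, $\rho,\partial_t\rho\in L^\infty([0,1],C^{0,1})$ and $\rho\ge\varepsilon>0$. Later, Ishida and Lavenant \cite{IL} obtained the rate $\sqrt h$ for arbitrary measures, using a different scheme on the torus. We know of no rate above first order for these schemes.

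\subsection{Convergence rates}

We work with the nested meshes of \cite{NT}, and let the fine cell centers slide on the segments joining the circumcenter of a simplex to its vertices. Their relative position is a parameter $s\in(0,1)$, and the scheme of \cite{NT} is the case $d=2$, $s=1/2$. If $\phi\in C^{2,1}$ and $\sqrt\rho$ is bounded in $H^1(\Omega)$, theorems \ref{th:action} and \ref{th:pot} replace the right-hand side of \eqref{eq:NT} by
\[
C(h^2+\tau^2+\beta_h),
\]
where $\beta_h\le h$ depends only on the mesh. No lower bound on $\rho$ is needed. More precisely:
\begin{enumerate}
\item For $d=2$ and $s=1/2$, $\beta_h=O(h^2)$ along the uniform refinements of any acute triangulation. For $d=2$ and $s=2/3$, $\beta_h=0$ on every acute triangulation. In both cases the action converges at second order and the velocity at first order.
\item If $\phi$ is only $C^{1,1}$, and in particular under the hypotheses of \eqref{eq:NT}, the bound in these two cases is $C(h+\tau)^{4/3}$.
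\item For $d=3$ and $s=2/3$, the estimates hold on well-centered tetrahedral meshes with no isotropy assumption. A change of the cell weights gives $\beta_h=0$ on all of them (remark \ref{rmk:weights}).
\item For densities bounded above and below, the estimates extend to the harmonic reconstruction. In that case we also bound the error on the density (theorem \ref{th:dens}), a question left open in \cite{NT}.
\end{enumerate}
Unlike \eqref{eq:NT}, these results do not concern general admissible meshes. Some restriction is necessary: we prove that without nesting the order in \eqref{eq:NT} cannot be improved, even on equilateral triangles.

As in \cite{NT}, the proof estimates a duality gap. The new ingredient is the dual competitor. The fine mesh lets us prescribe the mean of a discrete potential on every coarse facet (lemma \ref{lem:lift}), a stability property of the type anticipated in \cite[Section 6]{NT}. This yields an interpolant whose mean gradient is exact, as for the Crouzeix--Raviart element \cite{CR}.

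\subsection{Structure of the paper}

Section \ref{sec:scheme} describes the scheme and the geometry of the nested meshes. Section \ref{sec:conv} contains the error estimates. Section \ref{sec:sharp} gives two examples which limit the possible rates, and section \ref{sec:persp} lists open questions.

\section{Finite volume discretization}\label{sec:scheme}

\subsection{The discretization of $\Omega$}

Let $d\in\{2,3\}$, and let $\Tc'$ be a conforming simplicial mesh of $\Omega$. We denote its simplices by $T$, its facets by $e$, the facets of $T$ by $\Ec_T$, and their outward normals by $n_{T,e}$. The measure, diameter, centroid and circumcenter of a simplex or facet are denoted by $m$, $h$, $g$ and $c$ with the corresponding subscript, and $h=\max_Th_T$.

We assume that the mesh is uniformly well-centered \cite{VHG}: for some $\theta>0$, each $T$ contains a ball of radius $\theta h_T$, and all barycentric coordinates of $c_T$ in $T$ and of $c_e$ in $e$ are at least $\theta$. For $d=2$ this means that the triangles are uniformly acute. Quasi-uniformity is not assumed.

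The fine mesh $\Tc$ is obtained by cutting each $T$, with vertices $a_i$, into the $d+1$ cells
\[
K_i=\{x\in T:\ |x-a_i|\le|x-a_j|\ \text{for all }j\},\qquad\text{with centers}\quad x_{K_i}=(1-s)c_T+sa_i .
\]
Throughout, $s\in(0,1)$ is fixed, and \emph{$s=2/3$ if $d=3$}.

The cell $K_i$ is the union of the simplices of the circumcentric subdivision of $T$ which contain $a_i$ (see \cite{Hir}). It has $d$ \emph{inner} faces $K_i|K_j$, which are orthogonal to $a_j-a_i$, and $d$ \emph{outer} faces $K_i\cap e$, where $a_i\in e$. Since $c_T-c_e$ is normal to $e$, the vector $x_L-x_K$ is normal to every interior face $\sigma=K|L$. Thus $\Tc$ is admissible for TPFA \cite{EGH}. For $d=2$ and $s=1/2$, $x_K$ is the circumcenter of $K$, which is the choice of \cite{NT}.

Let $\overline\Sigma$ be the set of faces of $\Tc$, $\Sigma$ the set of those not contained in $\partial\Omega$, and $\overline\Sigma_K$ the set of faces of $K$. Let $m_K,m_\sigma$ be the measures and $n_{K,\sigma}$ the outward normals. Let $y_\sigma$ be the orthogonal projection of $x_K$ on the hyperplane of $\sigma$, and $d_{K,\sigma}=|y_\sigma-x_K|$. We set $d_\sigma=d_{K,\sigma}+d_{L,\sigma}$ if $\sigma=K|L$, and $d_\sigma=d_{K,\sigma}$ on the boundary. On an outer face $\sigma=K_i\cap e$,
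\begin{equation}\label{eq:outer}
y_\sigma=(1-s)c_e+sa_i,\qquad d_{K_i,\sigma}=(1-s)|c_T-c_e|.
\end{equation}
We write $\sum^T$ for the sum over the pairs $(K,\sigma)$ with $K\subset T$ and $\sigma\in\overline\Sigma_K$.

Constants $C,c>0$, and those in $O(\cdot)$, may depend on $\Omega$, $\theta$ and $s$. With such constants, $d_{K,\sigma}\simeq h_T$, $m_\sigma\simeq h_T^{d-1}$, $m_K\simeq h_T^d$, and adjacent simplices have comparable diameters. Denoting by $u_T$ the mean of $u\in W^{1,1}(T)$, the trace and Poincar\'e inequalities give
\begin{equation}\label{eq:trace}
\fint_\sigma|u-u_T|\le Ch_T\fint_T|\nabla u|\qquad(K\subset T,\ \sigma\in\overline\Sigma_K).
\end{equation}
Finally, we define the offset of the fine centers,
\[
b_T=\frac1{m_T}\sum_{K\subset T}m_Kx_K-g_T .
\]

\begin{lemma}\label{lem:geo}
For every facet $e$, $\sum_{\sigma\subset e}m_\sigma y_\sigma=m_eg_e$. If $d=2$, then $b_T=(1-\frac32s)(c_T-g_T)$.
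\end{lemma}

\begin{proof}
Consider an acute triangle with vertices $a_i$, centroid $g$ and circumcenter $c=\sum\alpha_ia_i$, where $\sum\alpha_i=1$. The cell of $a_i$ consists of one half of each of the two triangles $ca_ia_j$, $j\neq i$. Its share of the area is therefore $(1-\alpha_i)/2$, and
\[
\sum_i\frac{1-\alpha_i}2\big((1-s)c+sa_i\big)=(1-s)c+s\,\frac{3g-c}2=g+\Big(1-\frac32s\Big)(c-g).
\]
Applied to $T$, this gives the second claim. Applied to $e$ with $s=2/3$, it gives the first claim for $d=3$, by \eqref{eq:outer}. For $d=2$ the first claim holds by symmetry.
\end{proof}

The offset is harmless when it is the divergence of a small flux carried by facets transverse to the motion. To quantify this, let $\beta_h$ be the least $\beta\ge0$ for which there are maps $q_e:\mathbb S^{d-1}\to\mathbb R^d$, one for each facet (boundary facets included), such that
\begin{equation}\label{eq:beta}
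\|q_e\|_{C^{0,1}}\le h_e\sqrt\beta,\qquad \Big|b_T-\frac1{m_T}\sum_{e\in\Ec_T}m_e(\xi\cdot n_{T,e})\,q_e(\xi)\Big|\le\beta
\end{equation}
for all $e$, $T$ and $\xi\in\mathbb S^{d-1}$. The least value is attained, by the Arzel\`a--Ascoli theorem.

\begin{proposition}\label{prop:beta}
The following properties hold:
\begin{enumerate}
\item $\beta_h\le\max_T|b_T|\le h$;
\item if $d=2$ and $s=2/3$, then $\beta_h=0$;
\item if $d=2$ and $\Tc'$ is obtained from a fixed acute triangulation by dividing each triangle uniformly into $n^2$ congruent ones, then $\beta_h\le Ch^2$, with $C$ independent of $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1) take $q_e=0$; then (2) follows from lemma \ref{lem:geo}. For (3), fix a unit vector $\xi_0$. We first construct vectors $J_{T,e}=O(h^2)$, which have opposite values on the two sides of $e$, vanish on the edges parallel to $\xi_0$, and satisfy $\sum_em_eJ_{T,e}=m_Tb_T$. By linearity, it suffices to do this with $b_T$ replaced by zero outside one triangle $\Delta$ of the initial mesh.

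Choose a side $S$ of $\Delta$ not parallel to $\xi_0$, with outward normal $\nu$. Each $T\subset\Delta$ is a translate of $\pm\Delta/n$ and has exactly one edge $e$ parallel to $S$. On this edge $n_{T,e}=\pm\nu$ and $m_Tb_T/m_e=\pm\alpha$, with the same sign, for a fixed vector $\alpha=O(h^2)$. On the edges contained in $\Delta$, set $J_{T,e}=(\nu\cdot n_{T,e})\alpha$ if $e$ is parallel to $S$, and $J_{T,e}=0$ otherwise. Let $\Gamma$ be the half-strip swept by the half-lines parallel to $\xi_0$ which leave $\Delta$ through $S$. On the remaining edges set
\[
J_{T,e}=\alpha\,\frac{\xi_0\cdot n_{T,e}}{\xi_0\cdot\nu}\fint_e\mathbf 1_\Gamma .
\]
The field $\mathbf 1_\Gamma\,\xi_0/(\xi_0\cdot\nu)$ is divergence free outside $\Delta$, and its $\nu$-component on $S$ is $1$. Hence $J$ has the required properties.

The edges have finitely many directions, which do not depend on $n$. So there is a neighborhood of $\xi_0$, independent of $n$, on which $|\xi\cdot n_{T,e}|\ge c$ whenever $J_{T,e}\ne0$. There we set $q_e(\xi)=J_{T,e}/(\xi\cdot n_{T,e})$, and $q_e=0$ if $J_{T,e}=0$. Gluing finitely many such maps with a partition of unity on $\mathbb S^1$, we obtain $\|q_e\|_{C^{0,1}}\le Ch^2$ and a zero remainder in \eqref{eq:beta}. Since $h_e\ge ch$, the claim follows.
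\end{proof}

\subsection{Discrete spaces and operators}

A discrete density is a family $(\rho_T)_{T\in\Tc'}$. We write $\rho_K=\rho_T$ for $K\subset T$, and $\langle a,a'\rangle=\sum_Tm_Ta_Ta'_T$. A discrete flux is a family $(F_{K,\sigma})$ with $F_{K,\sigma}=-F_{L,\sigma}$ on $\sigma=K|L$, and $F_{K,\sigma}=0$ on $\partial\Omega$. For $\sigma=K|L$ and $\lambda=d_{K,\sigma}/d_\sigma$, the linear and harmonic reconstructions are
\[
\Lc_\sigma\rho=\lambda\rho_K+(1-\lambda)\rho_L,\qquad \Hc_\sigma\rho=\Big(\frac\lambda{\rho_K}+\frac{1-\lambda}{\rho_L}\Big)^{-1},
\]
extended by continuity to vanishing densities. On boundary faces both equal $\rho_K$. Note that $c\le\lambda\le1-c$, and
\begin{equation}\label{eq:LH}
\Lc_\sigma\rho-\Hc_\sigma\rho=\frac{\lambda(1-\lambda)(\rho_K-\rho_L)^2}{\lambda\rho_L+(1-\lambda)\rho_K}\ge0 .
\end{equation}

A discrete potential $\psi$ consists of values $\psi_K$, $K\in\Tc$, together with auxiliary values $\psi_\sigma$ on the boundary faces, which are used only in the analysis. For $\sigma=K|L$ we put $\psi_\sigma=(d_{L,\sigma}\psi_K+d_{K,\sigma}\psi_L)/d_\sigma$. We then define
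\[
\nabla_{K,\sigma}\psi=\frac{\psi_\sigma-\psi_K}{d_{K,\sigma}},\qquad \psi_e=\sum_{\sigma\subset e}\frac{m_\sigma}{m_e}\psi_\sigma,\qquad (\Ic^*\psi)_T=\sum_{K\subset T}\frac{m_K}{m_T}\psi_K .
\]
On interior faces, $\nabla_{K,\sigma}\psi=(\psi_L-\psi_K)/d_\sigma$. The mean gradient and the mean squared gradient on $T$ are
\[
G_T\psi=\frac1{m_T}\sum\nolimits^Tm_\sigma d_{K,\sigma}(\nabla_{K,\sigma}\psi)\,n_{K,\sigma},\qquad Q_T\psi=\frac1{m_T}\sum\nolimits^Tm_\sigma d_{K,\sigma}|\nabla_{K,\sigma}\psi|^2 .
\]
A function $f$ is sampled by $(\Pi f)_K=f(x_K)$, and $(\Pi f)_\sigma=f(y_\sigma)$ on boundary faces.

\begin{lemma}\label{lem:iso}
For every potential $\psi$, every $T$ and every $p\in\mathbb R^d$,
\begin{align}
G_T\psi&=\frac1{m_T}\sum_{e\in\Ec_T}m_e\psi_e\,n_{T,e},\label{eq:G}\\
Q_T\psi&=2p\cdot G_T\psi-|p|^2+\frac1{m_T}\sum\nolimits^Tm_\sigma d_{K,\sigma}|\nabla_{K,\sigma}\psi-p\cdot n_{K,\sigma}|^2 .\label{eq:Q}
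\end{align}
\end{lemma}

\begin{proof}
We have $m_TG_T\psi=\sum^Tm_\sigma(\psi_\sigma-\psi_K)n_{K,\sigma}$. The terms in $\psi_K$ vanish because $\sum_\sigma m_\sigma n_{K,\sigma}=0$, and the inner faces cancel in pairs. This is \eqref{eq:G}.

If $f$ is affine, then $(\Pi f)_\sigma=f(y_\sigma)$ on all faces, so $(\Pi f)_e=\fint_ef$ by lemma \ref{lem:geo}. Hence $G_T\Pi f=\nabla f$, by \eqref{eq:G} and the divergence theorem. Since $\nabla_{K,\sigma}\Pi f=\nabla f\cdot n_{K,\sigma}$, this means that
\begin{equation}\label{eq:iso}
\sum\nolimits^Tm_\sigma d_{K,\sigma}\,n_{K,\sigma}\otimes n_{K,\sigma}=m_T\,\mathrm{Id}.
\end{equation}
Expanding the square now gives \eqref{eq:Q}.
\end{proof}

Identity \eqref{eq:iso} is an isotropy condition for the coarse cell as a whole. It need not hold for the individual fine cells.

\begin{lemma}\label{lem:lift}
There is a linear map $\Jc$ which sends any family $r=(r_e)$, indexed by the facets, to a potential such that
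\[
(\Jc r)_e=r_e\quad\text{for all }e,\qquad |(\Jc r)_K|\le C\max_{e\in\Ec_T}|r_e|\quad\text{for }K\subset T.
\]
\end{lemma}

\begin{proof}
Let $e_j$ be the facet of $T$ opposite to $a_j$, and $r_j=r_{e_j}$. We solve on $T$ the square system
\begin{equation}\label{eq:local}
\sum_{i\ne j}\frac{m_{K_i\cap e_j}}{m_{e_j}}\chi_i=r_j,\qquad j=1,\dots,d+1 .
\end{equation}
For $d=2$ the coefficients are $1/2$, and $\chi_i=\sum_{j\ne i}r_j-r_i$. For $d=3$ they are $(1-\alpha_{ji})/2$, where the $\alpha_{ji}\ge\theta$ are the barycentric coordinates of $c_{e_j}$. Given a solution, number the vertices so that $\chi_1=\max\chi_i$ and $\chi_2=\min\chi_i$. Then
\[
2(r_2-r_1)=\sum_{i=3,4}\big(\alpha_{2i}(\chi_1-\chi_i)+\alpha_{1i}(\chi_i-\chi_2)\big)\ge2\theta(\chi_1-\chi_2).
\]
As $\chi_2\le r_1\le\chi_1$, we get $\max|\chi_i|\le C\max|r_j|$. So the system is injective, and hence uniquely solvable with this bound.

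Set $(\Jc r)_{K_i}=\chi_i$, and $(\Jc r)_\sigma=r_e$ for $\sigma\subset e\subset\partial\Omega$. If $e=T|T'$, the weights defining $(\Jc r)_\sigma$ are the same for all $\sigma\subset e$, by \eqref{eq:outer}. Thus $(\Jc r)_e$ is a convex combination of the left-hand sides of \eqref{eq:local} for $T$ and $T'$, and both equal $r_e$.
\end{proof}

\subsection{Discrete problem}

Let $N\ge1$, $\tau=1/(N+1)$ and $t^k=k\tau$. For a sequence $(u^k)$ we write
\[
\bar u^k=\frac{u^k+u^{k-1}}2,\qquad \dt u^k=\frac{u^k-u^{k-1}}\tau,
\]
and for a function of time we take $u^k=u(t^k)$. Sums over $k$ run from $1$ to $N+1$.

A pair $\brho=(\rho^k)_{k=0}^{N+1}$, $\bF=(F^k)_{k=1}^{N+1}$ is \emph{admissible} if $\brho\ge0$, if $\rho^0$ and $\rho^{N+1}$ are the averages of $\rho^{in}$ and $\rho^f$ on the simplices, and if
\begin{equation}\label{eq:ce}
m_K\,\dt\rho^k_T+\sum_{\sigma\in\overline\Sigma_K}m_\sigma F^k_{K,\sigma}=0\qquad(K\subset T,\ 1\le k\le N+1).
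\end{equation}
Fix $\Rc\in\{\Lc,\Hc\}$ and let $\rho^k_\sigma=\Rc_\sigma\bar\rho^k$. The discrete distance of \cite{NT} is defined by
\[
\tfrac12W_{N,\Tc}^2=\min_{\text{admissible}}\Bc(\brho,\bF),\qquad \Bc(\brho,\bF)=\sum_k\tau\sum_{\sigma\in\Sigma}m_\sigma d_\sigma B(\rho^k_\sigma,F^k_{K,\sigma}).
\]
As soon as one admissible pair has finite action, a minimizer $(\tilde\brho,\tilde\bF)$ exists by compactness. Minimality in the flux gives $\tilde F^k_{K,\sigma}=\tilde\rho^k_\sigma\nabla_{K,\sigma}\tilde\phi^k$ on $\Sigma$, for a Lagrange multiplier $\tilde\bphi$. The \emph{non-enriched} scheme is defined by the same formulas, with $\Tc=\Tc'$ and $x_T=c_T$.

\section{Convergence to the continuous problem}\label{sec:conv}

Let $(\rho,\phi)$ solve \eqref{eq:geo} with its boundary conditions, the continuity equation being understood weakly, and let $v=\nabla\phi$. We assume that
\begin{equation}\label{eq:hyp}
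\sup_{t\in[0,1]}\|\sqrt{\rho(t)}\|_{H^1(\Omega)}<\infty,\qquad\text{and, only if $\Rc=\Hc$,}\quad\varepsilon\le\rho\le\varepsilon^{-1}\ \text{for some }\varepsilon>0 .
\end{equation}
We consider two levels of regularity, each with its own error parameter $\kappa$:
\begin{align*}
\text{(A)}&\quad\phi\in C^{2,1}([0,1]\times\Omega),&\kappa&=h^2+\tau^2+\beta_h;\\
\text{(B)}&\quad\phi\in C^{1,1}([0,1]\times\Omega),&\kappa&=\big(h^2+\tau^2+h\sqrt{\beta_h}\big)^{2/3}.
\end{align*}
From now on, constants may also depend on the corresponding norm of $\phi$ and on the bounds in \eqref{eq:hyp}, but not otherwise on the solution, the mesh or $N$. Since $\beta_h\le h$, in both cases $h^2+\tau^2+\beta_h\le C\kappa$ and $\kappa\le C(h+\tau)$.

The hypotheses of \eqref{eq:NT} imply \eqref{eq:hyp} and (B). The two exact solutions used as tests in \cite[Section 5.2]{NT}, whose densities vanish, satisfy \eqref{eq:hyp} for $\Rc=\Lc$, as well as (A).

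We begin with an exact expression for the duality gap. Given potentials $\Psi^0,\dots,\Psi^{N+1}$, set $w^k_{K,\sigma}=\nabla_{K,\sigma}\bar\Psi^k$ and
\begin{gather*}
\Lambda=\langle\Ic^*\Psi^{N+1},\rho^{N+1}\rangle-\langle\Ic^*\Psi^0,\rho^0\rangle,\qquad R^k_T=(\Ic^*\dt\Psi^k)_T+\tfrac12Q_T\bar\Psi^k,\\
\Dc(\brho,\bF)=\sum_k\tau\sum_{\sigma\in\overline\Sigma}m_\sigma d_\sigma\Big[B\big(\rho^k_\sigma,F^k_{K,\sigma}-\rho^k_\sigma w^k_{K,\sigma}\big)+\tfrac12\big(\Lc_\sigma\bar\rho^k-\rho^k_\sigma\big)|w^k_{K,\sigma}|^2\Big].
\end{gather*}
Both terms in the bracket are nonnegative, by \eqref{eq:LH}.

\begin{lemma}\label{lem:gap}
Every admissible pair satisfies
\[
\Bc(\brho,\bF)=\Lambda-\sum_k\tau\langle\bar\rho^k,R^k\rangle+\Dc(\brho,\bF).
\]
\end{lemma}

\begin{proof}
Boundary faces may be included in $\Bc$, as they carry no flux. On each face we use $B(p,F)=Fw-\frac12pw^2+B(p,F-pw)$, which is valid for $p\ge0$. By \eqref{eq:ce},
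\[
\sum_\sigma m_\sigma d_\sigma F^k_{K,\sigma}w^k_{K,\sigma}=\langle\Ic^*\bar\Psi^k,\dt\rho^k\rangle=\dt\langle\Ic^*\Psi,\rho\rangle^k-\langle\Ic^*\dt\Psi^k,\bar\rho^k\rangle .
\]
Moreover, $\sum_\sigma m_\sigma d_\sigma(\Lc_\sigma\bar\rho^k)|w^k_{K,\sigma}|^2=\sum_Tm_T\bar\rho^k_TQ_T\bar\Psi^k$. It remains to sum over $k$.
\end{proof}

The residual $R$ is tested against a discrete density, on which we have no a priori control beyond its mass. We therefore need $R$ to be small uniformly. This fails for sampled potentials, and we use instead the interpolant
\[
Pf=\Pi f+\Jc\Big(\fint_ef-(\Pi f)_e\Big)_e .
\]

\begin{lemma}\label{lem:P}
Let $f\in C^{1,1}(\Omega)$ and $L=\|\nabla^2f\|_\infty$. For all $T$, $K\subset T$, $\sigma\in\overline\Sigma_K$ and $x\in T$:
\begin{enumerate}
\item $G_TPf=\fint_T\nabla f$;
\item $|\nabla_{K,\sigma}Pf-\nabla f(x)\cdot n_{K,\sigma}|\le CLh$;
\item $|(\Ic^*Pf)_T-\fint_Tf-b_T\cdot\nabla f(g_T)|\le CLh^2$.
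\end{enumerate}
\end{lemma}

\begin{proof}
By construction $(Pf)_e=\fint_ef$, so (1) follows from \eqref{eq:G}. For affine $f$ we have $Pf=\Pi f$, and the left-hand sides of (2) and (3) vanish. We may therefore subtract from $f$ its first-order Taylor polynomial at $g_T$. Then $f=O(Lh_T^2)$ and $\nabla f=O(Lh_T)$ within distance $Ch_T$ of $T$. By lemma \ref{lem:lift}, $Pf=O(Lh_T^2)$ on $T$ and on its neighbors, which gives (2) and (3).
\end{proof}

The next lemma allows us to treat the two cases together. We denote by $D$ the time-space derivative, and set $\ell=\sqrt\kappa$.

\begin{lemma}\label{lem:reg}
There exist $\varphi\in C^{2,1}([0,1]\times\Omega)$ and $M\ge1$ such that, with $H=\partial_t\varphi+\frac12|\nabla\varphi|^2$,
\begin{gather*}
\|\varphi\|_{C^{1,1}}\le C,\qquad\|D^3\varphi\|_\infty\le CM,\qquad M\big(h^2+\tau^2+h\sqrt{\beta_h}\big)\le C\kappa,\\
|\varphi-\phi|+|H|\le C\kappa,\qquad|\nabla\varphi-\nabla\phi|+|\nabla H|\le C\ell .
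\end{gather*}
\end{lemma}

\begin{proof}
In case (A) take $\varphi=\phi$ and $M=1$. In case (B) let $\lambda=\min(\ell,1/4)\simeq\ell$ and $M=1/\lambda$, so that the third bound holds by the definition of $\kappa$. Fix a smooth probability density $\eta$ with compact support in the interior of the convex set $[0,1]\times\Omega$, and let
\[
\Mc_\lambda f(z)=\int f\big((1-\lambda)z+\lambda y\big)\eta(y)\,\ed y,\qquad\varphi=2\Mc_\lambda\phi-\Mc_{2\lambda}\phi .
\]
The terms linear in $\lambda$ cancel in the Taylor expansion, so $|\varphi-\phi|\le C\lambda^2$. Integration by parts in $y$ gives $\|D\Mc_\lambda f\|_\infty\le C\|f\|_\infty/\lambda$, whence $\|D^3\varphi\|_\infty\le CM$. Furthermore,
\[
D\varphi(z)=2(1-\lambda)\Mc_\lambda D\phi(z)-(1-2\lambda)\Mc_{2\lambda}D\phi(z)=\int D\phi(z_\omega)\,\ed\mu(\omega).
\]
Here $\mu$ is a signed measure independent of $z$, of mass $1$ and total variation at most $3$. The maps $z\mapsto z_\omega$ are $1$-Lipschitz, with $|z_\omega-z|\le C\lambda$. This gives the bounds on $\|\varphi\|_{C^{1,1}}$ and on $\nabla\varphi-\nabla\phi$. Since $\partial_t\phi=-\frac12|v|^2$,
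\[
H(z)=-\frac14\iint|v(z_\omega)-v(z_{\omega'})|^2\,\ed\mu(\omega)\,\ed\mu(\omega').
\]
As $v$ is Lipschitz, $|H|\le C\lambda^2$ and $|\nabla H|\le C\lambda$.
\end{proof}

\begin{proposition}[Dual competitor]\label{prop:dual}
There are potentials $\Psi^0,\dots,\Psi^{N+1}$ such that
\[
\max_{k,T}|R^k_T|\le C\kappa,\qquad|\Lambda-\tfrac12W_2^2(\rho^{in},\rho^f)|\le C\kappa,
\]
and, for $K\subset T$, $\sigma\in\overline\Sigma_K$ and $(t,x)\in[t^{k-1},t^k]\times T$,
\begin{equation}\label{eq:w}
|w^k_{K,\sigma}-v(t,x)\cdot n_{K,\sigma}|\le C\sqrt\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Take $\varphi$ from lemma \ref{lem:reg}, and write $V=\nabla\varphi$, $A=\nabla^2\varphi$ and $\beta=\beta_h$. Note that
\begin{equation}\label{eq:dtV}
\partial_tV=-AV+\nabla H,\qquad\text{so}\qquad|\partial_tV|\le C\max(|V|,\ell).
\end{equation}

\emph{Step 1: construction.} With $q_e$ as in \eqref{eq:beta}, define
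\[
S_e(p,X)=\frac{q_e(p/|p|)\cdot Xp}{\max(|p|,\ell)},\qquad r_e(t)=S_e(V,A)(t,g_e),\qquad\Psi^k=P\varphi(t^k)+\Jc r(t^k),
\]
where $S_e(0,X)=0$. (If $\beta=0$, then $r=0$, and all the terms involving $r$ or $b_T$ below disappear.) For bounded matrices $X$ we have
\[
|S_e|+|\partial_XS_e|+\max(|p|,\ell)\,|\partial_pS_e|\le Ch_e\sqrt\beta .
\]
Together with \eqref{eq:dtV}, this gives
\begin{equation}\label{eq:r}
|r_e|\le Ch_e\sqrt\beta,\qquad|r_e'|+\big|\nabla\big(S_e(V,A)V\big)\big|\le CMh_e\sqrt\beta .
\end{equation}
In particular $|\nabla_{K,\sigma}\Jc r|\le C\sqrt\beta$. Let $p=\fint_T\bar V^k$. By lemma \ref{lem:P}(2),
\begin{equation}\label{eq:fluct}
|w^k_{K,\sigma}-p\cdot n_{K,\sigma}|\le C(h+\sqrt\beta),
\end{equation}
and \eqref{eq:w} follows.

\emph{Step 2: the time derivative.} We apply lemma \ref{lem:P}(3) to $\dt\varphi^k$, whose Hessian is $O(M)$. Using \eqref{eq:r}, $|b_T|\le h$ and $\dt V^k=\overline{\partial_tV}^{\,k}+O(M\tau)$, we get
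\begin{equation}\label{eq:step2}
(\Ic^*\dt\Psi^k)_T=\fint_T\dt\varphi^k+b_T\cdot\overline{\partial_tV}^{\,k}(g_T)+O(\kappa).
\end{equation}

\emph{Step 3: the quadratic term.} Lemma \ref{lem:P}(1), lemma \ref{lem:lift} and \eqref{eq:G} give $G_T\bar\Psi^k=p+m_T^{-1}\sum_em_e\bar r^k_en_{T,e}$. Hence, by \eqref{eq:Q} and \eqref{eq:fluct},
\[
\tfrac12Q_T\bar\Psi^k=\tfrac12|p|^2+\frac1{m_T}\sum_{e\in\Ec_T}m_e\,\bar r^k_e\,p\cdot n_{T,e}+O(\kappa).
\]
We have $p=\bar V^k(g_e)+O(h_T)$, and $\overline{uu'}-\bar u\,\bar u'=\frac{\tau^2}4\dt u\,\dt u'$ for any two sequences $u,u'$. So \eqref{eq:r} yields
\[
\bar r^k_e\,p=\overline{S_e(V,A)V}^{\,k}(g_T)+O\big(Mh_e\sqrt\beta\,(h+\tau^2)\big).
\]
After multiplication by $m_e/m_T\le C/h_T$, this error is $O(\kappa)$. At any point $(t,g_T)$, we now use \eqref{eq:beta} with $\xi=V/|V|$ (any $\xi$ if $V=0$), and then \eqref{eq:dtV}:
\[
\frac1{m_T}\sum_em_eS_e(V,A)\,V\cdot n_{T,e}=\frac{|V|}{\max(|V|,\ell)}\,b_T\cdot AV+O(\beta)=-b_T\cdot\partial_tV+O(\beta+h\ell).
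\]
Since $|p|^2=\fint_T|\bar V^k|^2+O(h^2)$, we obtain
\begin{equation}\label{eq:step3}
\tfrac12Q_T\bar\Psi^k=\tfrac12\fint_T|\bar V^k|^2-b_T\cdot\overline{\partial_tV}^{\,k}(g_T)+O(\kappa).
\end{equation}
The terms in $b_T$ cancel in the sum of \eqref{eq:step2} and \eqref{eq:step3}. A Taylor expansion at $t^k-\tau/2$ gives $\dt\varphi^k+\frac12|\bar V^k|^2=H(t^k-\tau/2)+O(M\tau^2)$. Therefore $R^k_T=O(\kappa)$.

\emph{Step 4: the endpoints.} Let $u=\rho^fv(1)$. Both $\rho^f$ and $u$ are bounded in $W^{1,1}(\Omega)$, by \eqref{eq:hyp}. From lemma \ref{lem:P}(3), lemma \ref{lem:reg} and \eqref{eq:r},
\[
\langle\Ic^*\Psi^{N+1},\rho^{N+1}\rangle=\sum_Tm_T\,\rho^f_T\,\phi(1)_T+\sum_Tm_T\,b_T\cdot u_T+O(\kappa).
\]
The first sum differs from $\int\phi(1)\rho^f$ by $\sum_T\int_T(\rho^f-\rho^f_T)(\phi(1)-\phi(1)_T)$, which is $O(h^2)$ by the Poincar\'e inequality. In the second sum we insert \eqref{eq:beta} for a fixed $\xi$, and group the terms by facets. By \eqref{eq:trace} and the trace theorem on $\Omega$, this sum is bounded in absolute value by
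\[
C\beta+h\sqrt\beta\Big(\sum_{e=T|T'}m_e|u_T-u_{T'}|+\sum_{e\subset\partial\Omega}m_e|u_T|\Big)\le C(\beta+h\sqrt\beta)\le C\kappa .
\]
The same argument applies at $t=0$, and we conclude with \eqref{eq:dual}.
\end{proof}

On the primal side it suffices to approximate the flux to first order, because $\Dc$ is quadratic. Averaging in time over overlapping intervals removes the need for a lower bound on $\rho$.

\begin{proposition}[Primal competitor]\label{prop:primal}
If $w$ satisfies \eqref{eq:w}, there is an admissible pair with $\Dc(\brho,\bF)\le C\kappa$.
\end{proposition}

\begin{proof}
Let $\Gamma=\rho+|\nabla\rho|$. By \eqref{eq:hyp}, $\Gamma\in L^\infty([0,1],L^1(\Omega))$. Moreover $|\partial_t\rho|\le C\Gamma$, and the trace of $\rho v\cdot n$ vanishes on $\partial\Omega$ for almost every $t$. Write $\rho_T(t)=\fint_T\rho(t)$. For $K\subset T$ set $z_K=\int_K\partial_t\rho-m_K\rho_T'$, so that $\sum_{K\subset T}z_K=0$. Define the flux
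\[
f_{K,\sigma}(t)=\fint_\sigma\rho v\cdot n_{K,\sigma}+\frac{z_K-z_L}{(d+1)m_\sigma},
\]
where the last term is present only on inner faces $\sigma=K|L$. Any two cells of $T$ share such a face, so $m_K\rho_T'+\sum_\sigma m_\sigma f_{K,\sigma}=0$.

Let $\nu_0=\delta_0$ and $\nu_{N+1}=\delta_1$. For $1\le k\le N$ let $\nu_k$ be the uniform probability measure on $[t^{k-1},t^{k+1}]$. Put
\[
\omega_k(t)=\frac{\nu_{k-1}([0,t])-\nu_k([0,t])}\tau,\qquad I_k=[t^{k-2},t^{k+1}]\cap[0,1].
\]
Then $\omega_k$ is a probability density supported in $I_k$ and bounded by $1/\tau$. The probability measure $\frac12(\nu_{k-1}+\nu_k)$ is supported in $I_k$ and dominates $\frac1{4\tau}\mathbf 1_{I_k}\ed t$. We define
\[
\rho^k_T=\int\rho_T\,\ed\nu_k,\qquad F^k_{K,\sigma}=\int f_{K,\sigma}\,\omega_k\,\ed t .
\]
Since $\dt\rho^k_T=\int\rho_T'\,\omega_k\,\ed t$, this pair is admissible.

Estimate \eqref{eq:w} extends to $t\in I_k$, because $v$ is Lipschitz. With \eqref{eq:trace}, it gives $|f_{K,\sigma}-\rho_Tw^k_{K,\sigma}|\le C\sqrt\kappa\fint_T\Gamma$ on $I_k$. The oscillation of $\rho_T$ on $I_k$ is at most $C\int_{I_k}\fint_T\Gamma$. Writing $\Gamma=\sqrt\rho\,(\sqrt\rho+2|\nabla\sqrt\rho|)$ and using the Cauchy--Schwarz inequality, we get
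\[
|F^k_{K,\sigma}-\bar\rho^k_Tw^k_{K,\sigma}|^2\le C\kappa\Big(\frac1\tau\int_{I_k}\fint_T\Gamma\Big)^2\le C\kappa\,\bar\rho^k_TZ^k_T,\qquad Z^k_T=\frac1\tau\int_{I_k}\fint_T\big(\sqrt\rho+2|\nabla\sqrt\rho|\big)^2 .
\]
Let $T,T'$ be the simplices on the two sides of $\sigma$, with $T'=T$ for inner and boundary faces. For both reconstructions, $\rho^k_\sigma$ is a convex combination of $\bar\rho^k_T$ and $\bar\rho^k_{T'}$, and $\rho^k_\sigma\ge c\max(\bar\rho^k_T,\bar\rho^k_{T'})$. For $\Hc$, the latter bound uses \eqref{eq:hyp}. Consequently,
\[
B\big(\rho^k_\sigma,F^k_{K,\sigma}-\rho^k_\sigma w^k_{K,\sigma}\big)\le C\kappa\,(Z^k_T+Z^k_{T'}),
\]
also when $\rho^k_\sigma=0$. Since $\sum_k\tau\sum_Tm_TZ^k_T\le C$, the first part of $\Dc$ is $O(\kappa)$.

The second part vanishes if $\Rc=\Lc$. If $\Rc=\Hc$, then \eqref{eq:LH}, \eqref{eq:hyp}, Jensen's inequality and \eqref{eq:trace} bound it by
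\[
C\sup_t\sum_{e=T|T'}m_eh_e|\rho_T(t)-\rho_{T'}(t)|^2\le Ch^2\sup_t\|\nabla\rho(t)\|_{L^2}^2\le Ch^2.\qedhere
\]
\end{proof}

We can now prove the main results. From here on, $\Dc$ refers to the potentials of proposition \ref{prop:dual}.

\begin{theorem}[Convergence of the action]\label{th:action}
Assume \eqref{eq:hyp}, and either (A) or (B). Then
\[
|W_{N,\Tc}^2-W_2^2(\rho^{in},\rho^f)|\le C\kappa ,
\]
and every minimizer satisfies $\Dc(\tilde\brho,\tilde\bF)\le C\kappa$. In particular, in cases (2) and (3) of proposition \ref{prop:beta}, the error is $O(h^2+\tau^2)$ under (A) and $O((h+\tau)^{4/3})$ under (B).
\end{theorem}

\begin{proof}
Admissible densities are nonnegative and have mass one. Lemma \ref{lem:gap} and proposition \ref{prop:dual} therefore give
\[
\Bc(\brho,\bF)=\tfrac12W_2^2(\rho^{in},\rho^f)+\Dc(\brho,\bF)+O(\kappa),
\]
uniformly over all admissible pairs. As $\Dc\ge0$, we have $W_{N,\Tc}^2\ge W_2^2-C\kappa$. The pair of proposition \ref{prop:primal} gives $W_{N,\Tc}^2\le W_2^2+C\kappa$. Applying the identity to a minimizer now gives the bound on $\Dc$.
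\end{proof}

\begin{theorem}[Convergence of the potential]\label{th:pot}
Let $(\overline\Pi_\Tc\phi)^k=\fint_{t^{k-1}}^{t^k}\Pi\phi(t)\,\ed t$. Under the assumptions of theorem \ref{th:action}, every discrete solution satisfies
\[
\|\nabla_\Sigma\tilde\bphi-\nabla_\Sigma\overline\Pi_\Tc\phi\|^2_{\tilde\brho}:=\sum_k\tau\sum_{\sigma\in\Sigma}m_\sigma d_\sigma\,\tilde\rho^k_\sigma\,\big|\nabla_{K,\sigma}\big(\tilde\phi^k-(\overline\Pi_\Tc\phi)^k\big)\big|^2\le C\kappa .
\]
\end{theorem}

\begin{proof}
With $w^k_{K,\sigma}$ in place of $\nabla_{K,\sigma}(\overline\Pi_\Tc\phi)^k$, the sum is at most $2\Dc(\tilde\brho,\tilde\bF)$. These two gradients differ by $O(\sqrt\kappa)$, by \eqref{eq:w}. Finally, $\sum_\sigma m_\sigma d_\sigma\tilde\rho^k_\sigma\le C$.
\end{proof}

\begin{remark}\label{rmk:weights}
Let $\hat m_K/m_T$, $K\subset T$, be the barycentric coordinates of $g_T$ with respect to the points $x_K$. They are bounded, since these points span a copy of $T$ scaled by $s$. Replace $m_K$ by $\hat m_K$ in \eqref{eq:ce}, and accordingly in $\Ic^*$, $b_T$ and $z_K$. The proofs of this section use only that these weights sum to $m_T$ and are $O(m_T)$, so they are unchanged, and now $b_T=0$. Hence, under \eqref{eq:hyp} and (A), the reweighted scheme has error $O(h^2+\tau^2)$ on every uniformly well-centered mesh, in three dimensions as well.
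\end{remark}

\begin{remark}
The Sommerville tetrahedron, with vertices $(\pm2,0,-1)$ and $(0,\pm2,1)$, is well-centered and tiles space \cite{VHG}. For the non-enriched scheme, the left-hand side of \eqref{eq:iso} equals $m_T\,\mathrm{diag}(\frac34,\frac34,\frac32)$ on this tetrahedron, so $\eta_h$ does not tend to zero in \eqref{eq:NT}. For the nested scheme, \eqref{eq:iso} holds and $b_T=0$ by symmetry. It is thus of second order on such meshes without any reweighting.
\end{remark}

For the harmonic reconstruction, $\Dc$ also controls the jumps of the density across the faces transverse to $v$. Let $\rho_h$ be the function equal to $\varrho^k_T:=(\tilde\rho^k_T+\tilde\rho^{k-1}_T)/2$ on $(t^{k-1},t^k)\times T$, and set $v^k_T=v(t^k,g_T)$. Let $U_\gamma$ be the union of the cells $(t^{k-1},t^k)\times T$ such that $|v^k_T\cdot n_{T,e}|<\gamma$ for some $e\in\Ec_T$.

\begin{theorem}[Convergence of the density]\label{th:dens}
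Let $\Rc=\Hc$. Assume \eqref{eq:hyp}, (A), and $\kappa\le C_0h_T^2$ for all $T$. Then, with $C$ depending also on $C_0$, we have for all $\gamma>0$
\[
\sup_tW_1(\rho_h(t),\rho(t))\le Ch,\qquad\int_0^1\|\rho_h(t)-\rho(t)\|_{L^1}^2\,\ed t\le C\Big(h+\frac h\gamma+|U_\gamma|^{\frac1{d+1}}\Big).
\]
In particular, the $L^1$ error is $O(h^{1/2})$ if $U_\gamma$ is empty for a fixed $\gamma$. If $d=2$ and $\det(v,\partial_tv)\ne0$ almost everywhere, then $\rho_h\to\rho$ in $L^1$ as $h\to0$, whatever the orientation of the edges.
\end{theorem}

\begin{proof}
The assumptions give $h_T\simeq h$, $\tau\le Ch$ and $\Dc(\tilde\brho,\tilde\bF)\le Ch^2$. By \eqref{eq:LH}, $\Lc_\sigma\varrho^k-\Hc_\sigma\varrho^k\ge c(\varrho^k_K-\varrho^k_L)^2/(\varrho^k_K+\varrho^k_L)$. We apply the Cauchy--Schwarz inequality to both parts of $\Dc$, using that the mass is one, and then \eqref{eq:w}. This gives
\begin{equation}\label{eq:L1}
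\sum_k\tau\sum_T\sum\nolimits^Tm_\sigma d_\sigma\Big(|\tilde F^k_{K,\sigma}-\tilde\rho^k_\sigma v^k_T\cdot n_{K,\sigma}|+|v^k_T\cdot n_{K,\sigma}|\,|\varrho^k_K-\varrho^k_L|\Big)\le Ch,
\end{equation}
where the jump is zero on boundary faces. Let $Y^k_T$ be the maximum of $|\tilde F^k_{K,\sigma}-\varrho^k_Tv^k_T\cdot n_{K,\sigma}|$ over the faces of the cells of $T$. Since $|\tilde\rho^k_\sigma-\varrho^k_K|\le|\varrho^k_K-\varrho^k_L|$, we get $\sum_k\tau\sum_Tm_TY^k_T\le Ch$.

Let $\hat\rho$ be the interpolation of $\tilde\brho$ which is piecewise affine in time and piecewise constant in space. On $(t^{k-1},t^k)$, let $\hat F$ be the lowest-order Raviart--Thomas field on $\Tc'$ with the same flux as $\tilde F^k$ through each facet. Then $\partial_t\hat\rho+\nabla\cdot\hat F=0$, with no flux on $\partial\Omega$. On $T$, the field $\hat F-\varrho^k_Tv^k_T$ is $O(Y^k_T)$ and its divergence is $O(Y^k_T/h)$. In $L^1((0,1)\times\Omega)$, we deduce successively
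\[
\|\hat F-\rho_hv\|\le Ch,\qquad\|\partial_t\hat\rho\|\le C,\qquad\|\hat\rho-\rho_h\|\le C\tau,\qquad\|\hat F-\hat\rho v\|\le Ch .
\]
Extend $v$ to a bounded Lipschitz field on $[0,1]\times\mathbb R^d$. Given $t_1$ and a $1$-Lipschitz function $\zeta_1$, the solution of $\partial_t\zeta+v\cdot\nabla\zeta=0$ with $\zeta(t_1)=\zeta_1$ is $C$-Lipschitz. Testing the two continuity equations with it,
\[
\int_\Omega\zeta_1(\hat\rho-\rho)(t_1)=\int_\Omega\zeta(0)(\hat\rho-\rho)(0)+\int_0^{t_1}\!\!\int_\Omega(\hat F-\hat\rho v)\cdot\nabla\zeta\le Ch .
\]
Since $\rho_h(t)=\hat\rho(t^k-\tau/2)$ on $(t^{k-1},t^k)$, and $\rho$ is Lipschitz in time for $W_1$, the first estimate follows.

Extend $u=\rho_h(t)-\rho(t)$ by zero and mollify it at scale $r$. This gives $\|u\|_{L^1}\le Cr\|u\|_{BV(\Omega)}+Ch/r$ for every $r>0$, which is the standard interpolation between $BV$ and $W_1$ (compare \cite{BS}). Optimizing in $r$,
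\[
\|u\|_{L^1}^2\le Ch\Big(1+\sum_{e=T|T'}m_e|\varrho^k_T-\varrho^k_{T'}|\Big).
\]
If one of the two time-space cells adjacent to $e$ is not in $U_\gamma$, we bound the jump using \eqref{eq:L1}. Otherwise we bound it by $\varrho^k_T+\varrho^k_{T'}$. Integrating in time,
\[
\int_0^1\|u\|_{L^1}^2\,\ed t\le C\Big(h+\frac h\gamma+\iint_{U_\gamma}\rho_h\Big).
\]
Let $U(t)$ be the section of $U_\gamma$ at time $t$, and let $R\ge1$. Test the $W_1$ estimate with $(1-\mathrm{dist}(\cdot,U(t))/(Rh))_+$. As $U(t)$ is a union of simplices of size $h$ and $\rho$ is bounded, we obtain $\iint_{U_\gamma}\rho_h\le C(R^d|U_\gamma|+1/R)$. The choice $R^{d+1}=|\Omega|/|U_\gamma|$ proves the second estimate.

For the last claim, let $\mu(x,\gamma)=\sup_{|n|=1}|\{t:|v(t,x)\cdot n|\le\gamma\}|$. At almost every zero of $t\mapsto v(t,x)\cdot n$ we also have $\partial_tv\cdot n=0$, and so $\det(v,\partial_tv)=0$. Hence, for almost every $x$, this zero set is negligible for every $n$. By compactness of $\mathbb S^1$, $\mu(x,\gamma)\to0$ as $\gamma\to0$ for such $x$. Since $|U_\gamma|\le3\int_\Omega\mu(x,\gamma+Ch)\,\ed x$, we conclude by taking $\gamma=\sqrt h$ and using dominated convergence.
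\end{proof}

\section{Oscillations and optimality of the rates}\label{sec:sharp}

In this section $\Omega$ is an equilateral triangle, divided uniformly into equilateral triangles of side $h$, and $\Rc=\Lc$.

\subsection{Oscillations}

We first show that the nesting is essential. The example also proves that the loss of strong convergence observed numerically in \cite[Section 5]{NT} can occur. Oscillating competitors were used in \cite[Section 5]{GKM} on meshes which are not isotropic. Here the mesh is exactly isotropic, and the gain appears at the next order.

\begin{proposition}\label{prop:osc}
There is a smooth solution of \eqref{eq:geo}, with $\rho>0$, such that for small $h$ the non-enriched scheme satisfies
\[
W_{N,\Tc}^2\le W_2^2(\rho^{in},\rho^f)-ch+C\tau^2 .
\]
Moreover, if $h\to0$ and $\tau^2/h\to0$, then $\liminf\|\rho_h-\rho\|_{L^1((0,1)\times\Omega)}>0$ for any choice of minimizers.
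\end{proposition}

\begin{proof}
The outward normals of $T$ are $\varsigma_Tn_1,\varsigma_Tn_2,\varsigma_Tn_3$, where $\varsigma_T=\pm1$ changes sign between adjacent triangles. Place the origin inside $\Omega$, and let $\phi_0$ be a smooth function, compactly supported in the interior of $\Omega$, which equals $\delta(x\cdot n_1+\frac12(x\cdot n_1)^2)$ near the origin. For small $\delta>0$, the maps $x\mapsto x+t\nabla\phi_0(x)$ are diffeomorphisms of $\Omega$. They yield a smooth positive solution of \eqref{eq:geo} with $\rho^{in}$ constant and $\phi(0)=\phi_0$, and $\phi$ vanishes near $\partial\Omega$. The function
\[
\Theta=\frac1{3\sqrt3}\sum_{i=1}^3(v\cdot n_i)(n_i\cdot\nabla^2\phi\,n_i)
\]
is not identically zero, since $\sum_i(n_i\cdot n_1)^3=3/4$.

Lemma \ref{lem:gap} and proposition \ref{prop:primal} hold for the non-enriched scheme with the same proofs, where now $z_K=0$ and $\kappa=h^2+\tau^2$. We apply them with $\Psi^k=\Pi\phi(t^k)$. As $c_T=g_T$, we have $\Lambda=\frac12W_2^2+O(h^2)$. Furthermore $m_\sigma d_{T,\sigma}/m_T=2/3$, and $d_\sigma=h/\sqrt3$ on interior edges. On the edge of $T$ with normal $\varsigma_Tn_i$,
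\[
w^k_{T,\sigma}=\varsigma_T\,v\cdot n_i+\frac h{2\sqrt3}\,n_i\cdot\nabla^2\phi\,n_i+O(\kappa),
\]
the right-hand side being evaluated at $(t^k-\tau/2,c_T)$. It follows that $R^k_T=h\varsigma_T\Theta^k_T+O(\kappa)$, with $\Theta^k_T=\Theta(t^k-\tau/2,c_T)$. So, for every admissible pair,
\begin{equation}\label{eq:osc}
\Bc(\brho,\bF)=\tfrac12W_2^2-hJ(\brho)+\Dc(\brho,\bF)+O(\kappa),\qquad J(\brho)=\sum_k\tau\sum_Tm_T\varsigma_T\bar\rho^k_T\Theta^k_T .
\end{equation}

Group the triangles into pairs $T^+,T^-$, with $\varsigma_{T^\pm}=\pm1$, which share an edge $e$ normal to $n_1$. The unpaired triangles touch $\partial\Omega$, near which $\Theta$ vanishes. For the pair $(\brho,\bF)$ of proposition \ref{prop:primal}, this grouping shows that $J(\brho)=O(h)$.

Choose $a=\chi(t)\Theta$, with $0\le\chi\in C_c^\infty(0,1)$, such that $|a|\le\frac12\min\rho$ and $c_0:=\iint a\Theta>0$. For each pair of triangles, add $\pm a(t^k,g_e)$ to $\rho^k_{T^\pm}$, and add $-(m_T/m_e)\,\dt a^k(g_e)$ to $F^k_{T^+,e}=-F^k_{T^-,e}$. The new pair is admissible and its density is bounded below. The fluxes change by $O(h)$. So do the densities on the edges, because adjacent perturbations have opposite signs. Thus $\Dc=O(\kappa)$ still holds, while $J=c_0+O(h+\tau)$. By \eqref{eq:osc},
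\[
\tfrac12W_{N,\Tc}^2\le\tfrac12W_2^2-c_0h+C\kappa,
\]
which gives the first claim.

Applying \eqref{eq:osc} to a minimizer, and using $\Dc\ge0$, we get $J(\tilde\brho)\ge c_0-C\kappa/h$. On the other hand, comparison with the unperturbed pair gives $|J(\tilde\brho)|\le C\|\rho_h-\rho\|_{L^1}+C(h+\tau)$. This proves the second claim.
\end{proof}

\subsection{Optimality of second order}

No method based on the cell averages of the data can improve on the order $h^2$ in theorem \ref{th:action}.

\begin{proposition}
For every small $h$ there are two solutions of \eqref{eq:geo}, satisfying \eqref{eq:hyp} and (A) with bounds independent of $h$, whose initial and final densities have the same averages on $\Tc'$, and whose values of $W_2^2$ differ by at least $ch^2$.
\end{proposition}

\begin{proof}
Place the origin at a vertex of $\Omega$, and take $\phi=-|x|^2/(2(2-t))$. The flow is $x\mapsto(1-t/2)x$, so that $W_2^2=\frac14\int|x|^2\rho^{in}$. Let $\rho^{in}_1$ be a probability density whose square root is smooth, compactly supported in the interior of $\Omega$, and equal to a positive constant on a disc $O$. Choose the axes so that $x_1\ge c$ on $O$.

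Fix a smooth bump $\zeta\ge0$, $\zeta\not\equiv0$, compactly supported inside a reference triangle, and let $\zeta_h$ be the sum of its affine copies on the triangles $T\subset O$. Set $\rho^{in}_2=\rho^{in}_1+h^2\partial_1\zeta_h$. The perturbation is $O(h)$ and its gradient is $O(1)$, so \eqref{eq:hyp} holds uniformly for small $h$. It has zero mean on every triangle. The same is true at $t=1$, because $x\mapsto x/2$ maps each triangle of the mesh into a single triangle. Finally, the two values of $W_2^2$ differ by $\frac{h^2}2\int x_1\zeta_h\ge ch^2$.
\end{proof}

\section{Perspectives}\label{sec:persp}

The nested scheme gains one order over the non-enriched one, and the gain comes from the freedom to prescribe the facet means of the potential. The following questions are not settled here.
\begin{enumerate}
\item For $s=1/2$ and arbitrary acute triangulations, we do not know whether the term $\beta_h$ can be removed. The choice $s=2/3$ avoids it and leaves the size and the structure of the discrete problem unchanged.
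\item Theorem \ref{th:dens} relies on the strict concavity of the harmonic mean. Strong convergence of the density for the nested scheme with linear reconstruction remains open.
\item We do not know whether the exponent $4/3$ is optimal for $C^{1,1}$ potentials. Our estimates also do not cover less regular potentials, for which we refer to \cite{Lav,IL}, or meshes which are not well-centered.
\end{enumerate}

\end{document}
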